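# Parameter-Free Protection of Meshed Planar Grids Against Resource-Limited Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DC model of an $N$-bus grid, $N-1$ protected meters are needed to block all stealthy data injection attacks. This paper studies the *saving* $N-|S|$ of a protected set $S$ that only has to block attacks on fewer than $\tau$ meters. Let $\varphi(\tau)$ be the fewest tie lines that split the grid into areas of size at most about $\tau$, where size counts internal flow meters and tie lines. First, the saving is shown never to exceed $\max\{1,2\varphi(\tau)\}$. The main result is a converse that uses no line parameters. It applies to fully metered planar grids of bounded degree in which two buses can cut off only pieces of bounded size. In such a grid, one set of injection meters saves $\Omega(\varphi(O(\tau)))$ and blocks these attacks for *all* positive susceptances. The set is found from the one-line diagram in randomized polynomial time. It is then shown that, for almost all susceptances, the optimal saving is $\Theta(1+\varphi(\tau))$ in every fully metered 2-connected grid of bounded degree. Without a degree bound, the problem for generic susceptances is $\Sigma_2^p$-complete, and the number of protected meters is NP-hard to approximate within $N^{1-\varepsilon}$. A case study on large square lattices gives explicit constants.

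## I. Introduction

A grid operator learns the state of the system from meters, and an adversary who controls some of them can shift the state estimate without changing the residual [2]. Such a *stealthy data injection attack* (SDIA) is blocked if it would have to alter a protected meter. Blocking every SDIA takes $N-1$ protected meters, however redundant the metering is [3].

An adversary, however, can compromise only a limited number of meters. This raises two questions. How much protection can be spared if only attacks on fewer than $\tau$ meters matter? Can the protected meters be chosen without the line parameters, which are known imprecisely and change during operation?

### A. Related Works

Kim and Poor [4] posed this protection problem and treated it by relaxation and greedy selection. Greedy methods for related formulations appear in [5] and [6], and [6] describes its variant as NP-hard. These methods carry no guarantee relative to the optimum. Exact results for the attacker's problem are given in [7]–[9]. In particular, [9] relates the sparsest injection attacks to vertex cuts for generic parameters.

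Sanjab, Saad, and Başar [1] proposed to study attacks and defenses from topological data alone, building on topological observability [10]. They express the protection problem, their Problem 4, as a hitting set problem indexed by all spanning trees. This gives neither the size of the optimum nor an efficient construction. Moreover, topological observability describes generic parameters, and special parameters can admit further attacks.

Our upper bound on the saving adapts the partition argument of Bravyi, Poulin, and Terhal for local codes [11]. Codes meeting their bound on Euclidean lattices are known [12], but there the designer chooses the parity checks. Here the equations are imposed by the network, and in our main theorem their coefficients are arbitrary and unknown.

### B. Contributions

After bounding the saving for every observable system (Theorem 1), we prove the following.

1. In fully metered, meshed planar grids of bounded degree, one set of injection meters is secure for all positive susceptances. Up to constant factors in the saving and in $\tau$, it matches the best defense designed with exact knowledge of the parameters (Theorem 2).
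2. In fully metered 2-connected grids of bounded degree, the optimal saving is $\Theta(1+\varphi(\tau))$ for almost all susceptances (Theorem 3).
3. On large square lattices with one meter per bus and line, the optimal saving for almost all susceptances is $(4+o(1))N/\sqrt\tau$. A saving of $(\sqrt2-o(1))N/\sqrt\tau$ is possible for all susceptances at once (Theorem 4).
4. With unbounded degree, the generic problem is $\Sigma_2^p$-complete and hard to approximate (Theorem 5).

The main proof has two parts. In a planar grid, an attack must alter a number of injections proportional to the boundary of the region it disturbs. The unprotected buses can then be chosen so that no small region contains enough of them.

Section II states the problem and bounds the saving. Section III studies the geometry of attacks. Section IV constructs the defenses, Section V treats unbounded degree, and Section VI concludes. Table I lists the main notation.

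**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | grid with $N$ buses, $L$ lines, and maximum degree $\Delta$ |
| $d(A)$ | number of lines with exactly one end in $A\subseteq V$ |
| $\Gamma(A)$ | buses outside $A$ with a neighbor in $A$ |
| $w(A)$ | number of flow meters on lines with both ends in $A$ |
| $u(A)$ | $\sum_{v\in A}u_v$, for weights $u$ on the buses |
| $\sigma_b(\tau)$ | optimal saving for susceptances $b$ |
| $\varphi(\tau)$ | fewest tie lines in a partition into $\tau$-small areas |

## II. State Estimation and Protection

### A. Measurement Model

The graph $G$ is simple and connected, with $N\ge3$. Each line $ij$ has a susceptance $b_{ij}>0$ and at most two flow meters. Each bus has at most one injection meter. The grid is *fully metered* if every bus has an injection meter and every line has a flow meter.

An *attack* is a nonconstant vector $\theta\in\mathbb R^V$ of phase angle shifts. It changes a flow reading on $ij$ by $\pm b_{ij}(\theta_i-\theta_j)$, and the injection at $i$ by $\sum_j b_{ij}(\theta_i-\theta_j)$. Its *size* is the number of meters whose readings change. We assume that the system is observable, so that every attack has positive size.

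**Definition 1.** A set $S$ of meters is *$\tau$-secure* for $b$ if every attack that changes no meter in $S$ has size at least $\tau$. Its *saving* is $N-|S|$. The largest saving of a $\tau$-secure set is $\sigma_b(\tau)$.

Here $\tau$ is a positive integer. Protecting $N-1$ independent meters shows that $\sigma_b(\tau)\ge1$.

**Definition 2.** An area $A\subseteq V$ is *$\tau$-small* if $|A|=1$ or $w(A)+d(A)\le\tau-3$. The *tie lines* of a partition of $V$ are the lines joining different parts. The fewest tie lines in a partition into $\tau$-small areas is $\varphi(\tau)$.

The number $\varphi(\tau)$ does not depend on $b$. We will use that $w(A)+d(A)\le\Delta|A|$.

### B. A Limit on the Saving

The meters *located in* $A$ are its injection meters and the flow meters counted by $w(A)$. The *interior* of $A$ consists of the buses of $A$ with no neighbor outside $A$.

**Lemma 1.** *Let $A\ne V$ have interior $I$, and suppose that $w(A)+|A\setminus I|+1<\tau$. Then every $\tau$-secure set contains at least $|I|$ meters located in $A$.*

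*Proof.* Suppose that it contains fewer. Enlarge these to $|I|-1$ meters located in $A$, or to all such meters if there are not that many. Some nonzero $\theta$ supported on $I$ changes none of the chosen meters. It is nonconstant because $A\ne V$, and it changes only meters located in $A$. Hence it avoids the protected set and has size at most $|A|+w(A)-(|I|-1)<\tau$, a contradiction. ∎

**Theorem 1.** *Every observable system satisfies $\sigma_b(\tau)\le\max\{1,2\varphi(\tau)\}$.*

*Proof.* If $V$ is $\tau$-small, there are at most $N+\tau-3$ meters. Any $N-2$ of them are left unchanged by some attack, whose size is then less than $\tau$. Thus $\sigma_b(\tau)=1$.

Otherwise, take an optimal partition. Singletons have empty interior, and Lemma 1 applies to every other area because $|A\setminus I|\le d(A)$. A bus that is not an end of a tie line is interior to its area. Hence at least $N-2\varphi(\tau)$ meters are protected. ∎

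## III. Geometry of Stealthy Attacks

Fix an attack $\theta$. A line $ij$ is *active* if $\theta_i\ne\theta_j$. Let $F$ be the set of active lines and $T$ the set of their ends. Let $J\subseteq T$ be the set of buses whose injection changes. Positivity of $b$ gives two facts.

- **(F1)** Every bus of $T\setminus J$ has a neighbor with larger $\theta$ and a neighbor with smaller $\theta$.
- **(F2)** Every component of $(T,F)$ contains at least two buses of $J$, namely a maximizer and a minimizer of $\theta$ on it.

### A. Planar Grids and Arbitrary Susceptances

A *quiet region* is a component $C$ of $G-T$. The vector $\theta$ is constant on $C\cup\Gamma(C)$. The next lemma bounds the boundaries of all quiet regions together. Its corner count follows the index arguments of [13] and [14], the latter being a proof of Tutte's embedding theorem. A related bound for a single level set appears in [15].

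**Lemma 2.** *If $G$ is planar, then for all positive susceptances every attack satisfies*

$$\sum_{C}\max\{|\Gamma(C)|-2,\,0\}\le2|J|-4,\tag{1}$$

*where the sum is over the quiet regions.*

*Proof.* Delete the quiet regions with $|\Gamma(C)|\le2$ and the inactive lines with both ends in $T$. Contract each remaining quiet region to a *new vertex*, and discard loops and repeated edges. The result $G'$ is a simple planar graph without isolated vertices, on which $\theta$ is well defined. An edge of $G'$ has equal values at its ends exactly when it joins a new vertex to a bus.

Let $r$ be the number of new vertices and $m$ the sum of their degrees. The left side of (1) is $m-2r$. Embed each of the $g\ge1$ components of $G'$ in its own sphere. With $e$ edges and $f$ faces in total, Euler's formula gives

$$e=|T|+r+f-2g.\tag{2}$$

There are $2e$ corners. Consider a corner at $v$ between consecutive edges $vx$ and $vy$, and put $s=\operatorname{sgn}(\theta_x-\theta_v)$ and $s'=\operatorname{sgn}(\theta_y-\theta_v)$. The corner gives $|s-s'|/2$ to $v$ and $1-|s-s'|/2$ to its face. By (F1), every bus of $T\setminus J$ receives at least 2.

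Now walk around a face, and let $t_1,t_2,\dots$ be the signs of the increments of $\theta$, indexed cyclically. The corner between steps $i$ and $i+1$ gives the face $1-|t_i+t_{i+1}|/2$. If $t_i=t_{i+1}=0$, this is 1, and we call the corner *level*. Otherwise it equals $|t_i-t_{i+1}|/2$. The face therefore receives

$$\tfrac12\sum_i|t_i-t_{i+1}|+(\text{number of its level corners}).$$

Every corner at a new vertex is level. There are two cases.

- If some $t_i\ne0$, both signs occur because the walk is closed. The first term is then at least 2.
- If all $t_i=0$, the walk alternates between new vertices and buses. It has length at least four, since $G'$ is simple and new vertices have degree at least three. Hence it has at least two level corners at buses.

In both cases the face receives at least 2 plus its number of corners at new vertices. Summing gives $2e\ge2(|T|-|J|)+2f+m$. By (2), $m-2r\le2|J|-4g$. ∎

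The lemma fails without planarity. In $K_{3,m}$ with unit susceptances, assign $1,-1,0$ to one side and $0$ to the other. Then $|J|=2$, while a quiet bus has $m$ neighbors.

### B. Arbitrary Grids and Generic Susceptances

An *island* of an attack is a component of $(V,E\setminus F)$. Every island meets $T$. Let $\nu\ge2$ be the number of islands.

**Lemma 3.** *For every $G$ and almost all $b$, every attack satisfies $|T\setminus J|\le\nu-2$. Equivalently,*

$$\sum_{\text{islands }K}\bigl(|K\cap T|-1\bigr)\le|J|-2.\tag{3}$$

*Proof.* Fix a pair $(F,J)$ that occurs for some $b$ and some attack. There are finitely many pairs, and we may assume $J\ne T$. Let $W$ be the $\nu$-dimensional space of vectors constant on islands. The vectors with active set $F$ form an open subset $\Omega$ of $W$. For $\theta\in\Omega$, let $\Psi(\theta,b)$ be the vector of injection changes on $T\setminus J$.

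The derivative of $\Psi$ in the susceptances of $F$ is the incidence matrix of $(T,F)$, with the rows of $J$ removed and the columns multiplied by nonzero numbers. By (F2), it has full row rank. The parametric transversality theorem [16] then says that, for almost all $b$, zero is a regular value of $\Psi(\cdot,b)$.

The map $\Psi(\cdot,b)$ is the restriction of a linear map $W\to\mathbb R^{T\setminus J}$. For such $b$, if it vanishes at some $\theta\in\Omega$, this linear map is onto. Its kernel contains $\theta$ and the constant vectors, so $\nu-|T\setminus J|\ge2$. ∎

If $G$ is 2-connected, an island with more than one bus has at least two buses in $T$, since a single one would be a cut vertex.

## IV. Defense Strategies

For $U\subseteq V$, let $S_U$ be the set of injection meters outside $U$. When all injections are metered, its saving is $|U|$, and an attack avoids it exactly when $J\subseteq U$.

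### A. Selecting the Unprotected Buses

We use the standard bound on important cuts [17, Ch. 8]. For vertices $v\neq z$ of a graph and an integer $a$, there is a family of at most $4^a$ vertex sets with the following properties. Each contains $v$, avoids $z$, and has at most $a$ boundary edges. Every connected set with these three properties is contained in a member of the family. The family can be listed in time $4^a$ times a polynomial.

Throughout, put

$$k=18\Delta,\qquad p=64^{-k}/3.$$

**Lemma 4.** *Let $0\le u_v\le\Delta$ for all buses $v$. There is a nonempty $U\subseteq V$ with $|U|\ge p\,u(V)/(8\Delta)$ that has the following property. If $X\neq\emptyset$ and every component of $G[X]$ contains at least two buses of $U$, then*

$$2d(X)+u(X)>k\,|U\cap X|.\tag{4}$$

*For fixed $\Delta$, a randomized polynomial-time algorithm returns a set that meets the size bound in expectation and has this property with probability at least $1-1/N$.*

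*Proof.* We round $u$ to a set $R$ and then thin $R$.

*1) Rounding.* Root a spanning tree of $G$. Let $f_v$ be the fractional part of the weight of the subtree at $v$, and put

$$\rho_v=u_v+\sum_{x\text{ child of }v}f_x-f_v.$$

This is an integer between $0$ and $2\Delta$, and $\rho(V)=\lfloor u(V)\rfloor$. In the sum $\rho(X)$, the terms belonging to tree edges inside $X$ cancel, so $\rho(X)\le u(X)+d(X)$. Hence $R=\{v:\rho_v\ge1\}$ satisfies $|R|\ge\lfloor u(V)\rfloor/(2\Delta)$ and

$$D(X):=d(X)+|R\cap X|\le2d(X)+u(X).\tag{5}$$

*2) Thinning.* Join an extra vertex $z$ to every bus of $R$. Then $D(X)$ is the number of boundary edges of $X$. For $v\in R$ and $j\ge2$, let $\mathcal Y(v,j)$ be the family above with $a=kj$. Each of its members contains at most $kj$ buses of $R$.

Sample each bus of $R$ independently with probability $p$. Discard a sampled bus $v$ if, for some $j\ge2$, a member of $\mathcal Y(v,j)$ contains at least $j-1$ other sampled buses. Given that $v$ is sampled, this has probability at most

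$$\sum_{j\ge2}4^{kj}\,2^{kj}\,p^{j-1}\le\sum_{j\ge2}(64^kp)^{j-1}=\tfrac12.\tag{6}$$

Let $U$ be the set of remaining sampled buses, or any single bus if none remain. Then

$$\mathbb E|U|\ge\max\{1,\,p|R|/2\}\ge p\,u(V)/(8\Delta).$$

Let $X$ be connected, with $j=|U\cap X|\ge2$. If $D(X)\le kj$, then for any $v\in U\cap X$ the set $X$ lies in a member of $\mathcal Y(v,j)$, and $v$ would have been discarded. Thus $D(X)>k|U\cap X|$. Summing over components and applying (5) proves (4) for every outcome of the sampling.

For the algorithm, test only $j\le\lceil2\log_3N\rceil+1$. This takes time $N^{O(\Delta)}$ and does not reduce $|U|$. By the tail of (6), the omitted tests would discard some bus with probability at most $1/N$. ∎

### B. Planar Grids with Unknown Parameters

**Definition 3.** A grid is *$\ell$-meshed* if, after any one or two buses are deleted, at most one component has more than $\ell$ buses.

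Every 3-connected grid is $0$-meshed. Larger values of $\ell$ allow short radial spurs and short chains of buses.

**Theorem 2.** *Let $G$ be planar, fully metered, and $\ell$-meshed, and put $\kappa=5\Delta(1+\Delta\ell)$. There is a constant $c>0$, depending only on $\Delta$, with the following property. For every $\tau$, there is a set $U$ such that $S_U$ is $\tau$-secure for all positive susceptances and*

$$|U|\ \ge\ \max\{1,\,c\,\varphi(\kappa\tau)\}\ \ge\ \frac c2\,\max_b\sigma_b(\kappa\tau).\tag{7}$$

*For fixed $\Delta$, a randomized polynomial-time algorithm with input $(G,\ell,\tau)$ returns a set that meets (7) in expectation. With probability at least $1-1/N$, its protected set is $\tau$-secure for all $b$ simultaneously.*

*Proof.* We take $c\le1$, so the second inequality in (7) follows from Theorem 1. Put $t=2\tau(1+\Delta\ell)$. Every area with fewer than $2t$ buses is $\kappa\tau$-small. If $N<2t$, then $\varphi(\kappa\tau)=0$, and a single bus serves as $U$ by (F2). Assume $N\ge2t$.

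*1) Weights.* We use a linear program of the spreading-metric type [18]. A *fan* at $v$ is a family of $2t$ paths from $v$ to $2t$ distinct buses, the trivial path being allowed. A fan of weight $y$ puts load $y/t$ on each of its paths. Maximize the total weight of fans, subject to a total load of at most 1 on each line. Let $u_v$ be the total weight of the fans at $v$.

If $v\in X$ and $|X|\le t$, at least $t$ paths of every fan at $v$ leave $X$. Hence

$$u(X)\le d(X)\quad\text{whenever }|X|\le t.\tag{8}$$

In particular, $u_v\le\Delta$.

The dual program gives line lengths $\lambda\ge0$, of total $u(V)$, for which the path lengths in every fan sum to at least $t$. Shortest paths separate the dual constraints, so both programs are solvable in polynomial time. Every ball of radius $1/3$ contains fewer than $2t$ buses, since otherwise some fan would have length at most $2t/3$.

By the theorem of Klein, Plotkin, and Rao [19], deleting $O(\sum_e\lambda_e/\delta)$ edges of a planar graph can leave components of diameter at most $\delta$ in the original metric. With $\delta=1/3$, these components are $\kappa\tau$-small. Thus $\varphi(\kappa\tau)=O(u(V))$. Lemma 4 now supplies a set $U$ satisfying (7), together with the algorithm.

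*2) Security.* Let $b>0$ be arbitrary, and suppose that an attack of size less than $\tau$ has $J\subseteq U$. Every line is metered, so $|T|\le2|F|<2\tau$. Let $X$ be the union of $T$ and all quiet regions with at most $\ell$ buses. There are at most $\Delta|T|$ quiet regions, so $|X|\le t$. Each component of $G[X]$ contains a component of $(T,F)$, and hence two buses of $U$.

Call the other quiet regions *large*. Every line leaving $X$ has an end in $\Gamma(C)$ for some large $C$. If a large $C$ has $|\Gamma(C)|\le2$, it is the only large region, because $C$ is a component of $G-\Gamma(C)$ and $G$ is $\ell$-meshed. In that case $d(X)\le2\Delta$. Otherwise, Lemma 2 gives

$$d(X)\le\Delta\sum_{C\text{ large}}|\Gamma(C)|\le3\Delta\sum_{C\text{ large}}\bigl(|\Gamma(C)|-2\bigr)\le6\Delta|J|.$$

In both cases, (8) yields

$$2d(X)+u(X)\le3d(X)\le18\Delta|J|\le k|U\cap X|,$$

which contradicts (4). ∎

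Because the guarantee holds for every $b$, it also covers nonlinear line laws.

**Corollary 1.** *The set $S_U$ of Theorem 2 remains $\tau$-secure when the lines are lossless and each line flow is a strictly increasing function of its angle difference. This includes the lossless AC active power model with fixed voltage magnitudes, provided that true and falsified angle differences lie in $[-\pi/2,\pi/2]$.*

*Proof.* Let $\theta$ be the falsified state minus the true state. On an active line, let $b_{ij}>0$ be the change in flow divided by $\theta_i-\theta_j$. On other lines, let $b_{ij}=1$. The changes in the readings are those of the DC attack $\theta$ for this $b$. ∎

**Corollary 2.** *For fixed $\Delta$, every observable planar system has $\sigma_b(\tau)=O(1+N/\sqrt\tau)$. Suppose also that the grid is fully metered and that, for a fixed $\eta>0$, $d(A)\ge\eta\sqrt{|A|}$ whenever $|A|\le N/2$. Then, for $\tau$ up to a constant fraction of $N$, one set saves $\Omega(N/\sqrt\tau)$ and is $\tau$-secure for all $b$.*

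*Proof.* Deleting $O(N/\sqrt r)$ vertices of a planar graph can leave components of at most $r$ vertices [20]. Take $r=\max\{1,\lfloor(\tau-3)/\Delta\rfloor\}$, make the deleted buses singleton areas, and apply Theorem 1.

Under the extra assumptions, $G$ is $\lceil2\Delta/\eta\rceil^2$-meshed. Let $\kappa\tau\le N/2$. At least $|A|-1$ lines meet any area $A$, so a $\kappa\tau$-small area has at most $\kappa\tau$ buses and satisfies $d(A)\ge\eta|A|/\sqrt{\kappa\tau}$. Hence $\varphi(\kappa\tau)\ge\eta N/(2\sqrt{\kappa\tau})$, and Theorem 2 applies. ∎

Injection meters are essential to this saving. If only flow meters are protected, their lines divide $V$ into at least $N-|S|$ clusters. Shifting one cluster $A$ changes at most $4d(A)$ meters, so the saving is at most $\max\{1,8L/\tau\}$.

### C. Nonplanar Grids

For generic susceptances, planarity is unnecessary. Under full metering, so is the factor $\kappa$. We first need weights adapted to $\tau$-small areas. The conversion of a cover into a partition below follows [21].

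**Lemma 5.** *There are weights $u\ge0$ with $u(V)\ge\varphi(\tau)$ and $u(A)\le d(A)$ for every $\tau$-small $A$.*

*Proof.* Maximize $u(V)$ under these constraints. Duality gives weights $y_A\ge0$ on the small areas that cover every bus with total weight at least 1 and satisfy $\sum_Ay_Ad(A)=u(V)$.

Draw areas repeatedly, with probabilities proportional to $y_A$, and assign each bus to the first drawn area containing it. A line becomes a tie line only if the first area meeting it contains exactly one of its ends. The probability of this is at most the total weight of the areas containing exactly one end. The expected number of tie lines is therefore at most $u(V)$.

Among all partitions in which each part $P$ lies in some small area $A_P$, choose one with the fewest tie lines. It has at most $u(V)$ of them. If $d(P)>d(A_P)$, replacing $P$ by $A_P$ and removing $A_P$ from the other parts would reduce their number. Thus $d(P)\le d(A_P)$ and $w(P)\le w(A_P)$, so every part is small. ∎

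**Theorem 3.** *Let $G$ be 2-connected and fully metered. There is $c>0$, depending only on $\Delta$, such that for almost all $b$ and all $\tau$,*

$$\max\{1,\,c\,\varphi(\tau)\}\le\sigma_b(\tau)\le\max\{1,\,2\varphi(\tau)\}.$$

*If all injections are metered but the flow meters are placed arbitrarily, the same holds with $\varphi(2\Delta\tau)$ in the lower bound. In both cases, the lower bound is achieved by a set $S_U$ that does not depend on $b$.*

*Proof.* The upper bound is Theorem 1. Put $\tau'=\tau$ in the first case and $\tau'=2\Delta\tau$ in the second. Take $u$ from Lemma 5 for $\tau'$. Singletons are small, so $u_v\le\Delta$, and Lemma 4 gives $U$.

Let $b$ satisfy Lemma 3, and suppose that an attack of size less than $\tau$ has $J\subseteq U$. Let $B$ be the set of buses of $T$ that meet an inactive line, and put $A=T\setminus B$. Each nonsingleton island has at least two buses in $T$, so (3) gives

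$$|B|\le2|J|-4.$$

Lines leaving $A$ are active and have an end in $B$. Lines leaving $T$ are inactive and have an end in $B$. Hence $d(A)+d(T)\le\Delta|B|$.

Let $a\le\tau-1-|J|$ be the number of flow meters on active lines. Under full metering, $w(A)+d(A)\le a\le\tau-3$. In general, $w(A)+d(A)\le a+\Delta|B|\le2\Delta\tau-3$. So $A$ is empty or $\tau'$-small, and $u(T)\le d(A)+\Delta|B|$. Therefore

$$2d(T)+u(T)\le3\Delta|B|\le6\Delta|J|\le k|U\cap T|.$$

By (F2), this contradicts (4). ∎

### D. Example and Case Analysis

The constants in Theorems 2 and 3 are of order $2^{-O(\Delta)}$, and the proofs make them very small. On the square lattice, the same two attack inequalities give useful constants.

We use two isoperimetric facts. Every finite $Y\subset\mathbb Z^2$ has $|\Gamma(Y)|\ge\sqrt{8|Y|}$ [22]. In a finite square lattice, a cut with $a$ lines has at most $a^2$ buses on one of its sides [23].

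**Theorem 4.** *Consider the $n\times n$ lattice with one meter on every bus and line, where $\tau\to\infty$ and $n/\tau\to\infty$.*

1. *For all $b$, $\sigma_b(\tau)\le(4+o(1))N/\sqrt\tau$.*
2. *For almost all $b$, $\sigma_b(\tau)=(4+o(1))N/\sqrt\tau$.*
3. *One set saves $(\sqrt2-o(1))N/\sqrt\tau$ and is $\tau$-secure for all $b$.*

*Proof.* *1) Upper bound.* Let $m$ be the largest integer with $(2m+1)^2<\tau$. A translate $A$ of $\{|x|+|y|\le m\}$ has $2m^2+2m+1$ buses and $4m^2$ internal lines, and all but at most $4m$ of its buses are interior. Lemma 1 applies to each of the $(n-2m)^2$ translates in the lattice, and each meter is located in at most $|A|$ of them. Thus

$$|S|\ge(n-2m)^2\Bigl(1-\frac{4m}{|A|}\Bigr)\ge N-4mn-\frac{2N}{m}.$$

This proves the first claim.

*2) Construction.* Put $(\alpha,\beta)=(\frac12,1)$ for the second claim and $(\alpha,\beta)=(1,2)$ for the third. Fix $\varepsilon>0$ and then a large constant $M$. Let $s$ be the least odd integer with

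$$s^2\ge(1+\varepsilon)\,\beta\sqrt{\alpha\tau/8}.$$

Tile by $s\times s$ cells, and let $U$ consist of the centers of the cells lying more than $2\tau$ from the border. Then $|U|=(1-o(1))N/s^2$. Since $\varepsilon$ is arbitrary, it suffices to show that $S_U$ is $\tau$-secure for large $\tau$.

Suppose that $J\subseteq U$ and $|F|+|J|<\tau$. By (F2), $T$ lies more than $\tau$ from the border. Also by (F2), each cell with center in $J$ contains an active path with at least $(s-1)/2$ lines. Hence $|J|=o(\tau)$ and $|T|\ge s/2$.

Call an island *light* if it has fewer than $M$ buses in $T$. Call a quiet region $C$ *light* if $|\Gamma(C)|<M$. A light set has fewer than $4M$ boundary lines, and its complement has at least $|T|-M$ buses. For large $\tau$ it therefore has at most $16M^2$ buses, and it stays away from the border.

We next find sets $Y$ and $B$, with $Y$ away from the border, such that

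$$T\subseteq Y\cup B,\quad\Gamma(Y)\subseteq B,\quad|Y|\le(\alpha+o(1))\tau,\quad|B|\le\frac{\beta|J|}{1-2/M}.\tag{9}$$

For the second claim, let $Y$ be the union of the light islands and $B=T\setminus Y$. Inequality (3) bounds $|B|$ and shows that there are at most $|J|$ nonsingleton islands. A singleton island meets four active lines, so there are at most $\tau/2$ of these. This gives (9).

For the third claim, let $B$ be the union of $\Gamma(C)$ over the quiet regions that are not light. Let $Y$ consist of $T\setminus B$ and the light quiet regions. Inequality (1) bounds $|B|$. It also shows that there are at most $|J|$ light regions, since each has at least four neighbors. By (F1), $|T|\le|F|+|J|/2<\tau$. This again gives (9).

*3) Counting cells.* Consider a cell with center in $J$ and fewer than $M$ buses of $B$. Within the cell, fewer than $4M$ lines leave $Y$, and at least $s/2-M$ buses belong to $Y$. Hence all but $16M^2$ of its buses belong to $Y$. It follows that

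$$|J|\le\frac{|B|}M+(1+o(1))\frac{|Y|}{s^2}.$$

Since $|B|\ge\sqrt{8|Y|}$, we have $|Y|\le|B|\sqrt{|Y|/8}$. Together with (9), this gives

$$|J|\le\frac{|J|}{1-2/M}\Bigl(\frac\beta M+\frac{1+o(1)}{1+\varepsilon}\Bigr),$$

which is false for large $M$ and $\tau$. ∎

## V. Grids of Unbounded Degree

The smallest size of a $\tau$-secure set takes the same value for almost all $b$, since it depends only on the ranks of sets of meters. Denote this value by $\pi(\tau)$.

**Theorem 5.** *Deciding whether $\pi(\tau)$ is at most a given budget is $\Sigma_2^p$-complete. For every $\varepsilon>0$, no polynomial-time algorithm approximates $\pi(\tau)$ within $N^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. Both statements hold for fully metered 3-connected grids of unbounded degree, with $\tau$ part of the input.*

*Proof.* A set $S$ is $\tau$-secure exactly when the system stays observable after the removal of any set of fewer than $\tau$ meters outside $S$. Generic observability is decidable in polynomial time [10], [24]. This gives membership in $\Sigma_2^p$.

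We reduce from the following $\Sigma_2^p$-complete problem [25]: given a graph $G_0$ and integers $r$ and $h\ge3$, do some $r$ or fewer vertices meet every $h$-clique? Put

$$q=\binom h2-1,\qquad\tau=(q+2)(q+1)+q+h+2.$$

The *core* is a complete graph on $\tau+|V(G_0)|$ buses, which include the vertices of $G_0$ and $q$ further buses called *hubs*. For each edge of $G_0$, add an *outer bus* joined to its two ends and to all hubs. Place one meter on every bus and line. The grid is 3-connected.

*(a) If $Z$ meets every $h$-clique, the injection meters of $Z$ and of the hubs are $\tau$-secure for almost all $b$.*

An attack of size less than $\tau$ is constant on the core. Let $X$ be the nonempty set of outer buses with a different value, and let their edges span $v$ vertices of $G_0$. Then $|T|=|X|+q+v$, and Lemma 3 gives $|T\setminus J|\le|X|-1$. The size is thus at least $(q+2)|X|+q+v+1$.

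If the attack avoids the protected meters, the hubs lie in $T\setminus J$. So $|X|\ge q+1$, and hence $v\ge h$. A size below $\tau$ forces equality in both, which makes $X$ the edge set of an $h$-clique. Then $T\setminus J$ also contains a bus of $Z$, contradicting $|T\setminus J|\le q$.

Call a subgraph of $G_0$ *exposed* if $S$ contains no injection meter at its vertices or outer buses, and no flow meter on a line at its outer buses.

*(b) A $\tau$-secure set leaves no $h$-clique exposed. If some hub injection is unprotected, it also leaves no copy of $K_h$ minus an edge exposed.*

For an exposed clique, shift its $q+1$ outer buses by a nonzero vector that leaves the $q$ hub injections unchanged. The size is at most $(q+3)(q+1)+h=\tau-1$. In the second case, shift the $q$ outer buses so as to leave the other $q-1$ hub injections unchanged. The size is again less than $\tau$.

Now add to $G_0$ $q+r+1$ disjoint copies of $K_h$ minus an edge. If $r$ vertices meet all $h$-cliques, then $\pi(\tau)\le q+r$ by (a). Conversely, a $\tau$-secure set of at most $q+r$ meters leaves one added copy exposed, so it contains all hub injections. Replace each of its other meters that lies at a vertex of $G_0$ by that vertex. Replace each that lies at an outer bus, or on a line at an outer bus, by an end of the corresponding edge. By (b), these at most $r$ vertices meet all $h$-cliques. This proves $\Sigma_2^p$-hardness.

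For the second statement, let $G_0$ instead consist of $t$ disjoint copies of an $n$-vertex graph, with $h\le n$. If that graph has no $h$-clique, then $\pi(\tau)\le q\le n^2$ by (a). Otherwise $\pi(\tau)\ge t$ by (b). Since $N=O(tn^2+n^4)$, taking $t$ to be a sufficiently large fixed power of $n$ makes $t/n^2>N^{1-\varepsilon}$. Such an approximation would decide the clique problem. ∎

Thus the implicit hitting set problem behind Problem 4 of [1] is not in NP unless the polynomial hierarchy collapses. In the worst case, no efficient method improves substantially on the approximation ratio obtained by protecting $N-1$ meters, unless $\mathrm P=\mathrm{NP}$.

## VI. Conclusion and Future Outlook

In fully metered, meshed planar grids of bounded degree, the one-line diagram determines the achievable saving, up to constant factors in the saving and the threshold. One set of injection meters achieves it for all positive line parameters. For generic parameters, the same number of tie lines governs every fully metered 2-connected grid of bounded degree.

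The constructions need an injection meter at every bus, and the general constants are far from those of the lattice. The guarantees also concern exactly stealthy attacks, so they do not exclude attacks that hide a small residual in the noise. Open directions include sparser injection metering, a noise-tolerant version, and guarantees for all susceptances in nonplanar grids.
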